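# The Potential Secrecy Capacity of a Link in a Parallel Relay-Eavesdropper Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy capacity of a parallel relay-eavesdropper channel is not the sum of the secrecy capacities of its subchannels. We study the *potential secrecy capacity* of a subchannel: the most that it can add to the weak secrecy capacity of a channel placed in parallel with it. For every discrete memoryless subchannel we prove a single-letter upper bound, with an auxiliary variable of unrestricted alphabet. For point-to-point wiretap links the bound is exact and additive.

A source-to-relay link that the eavesdropper does not hear is worth the largest Wyner common information between its input and output. This can exceed its Shannon capacity by an arbitrary factor. For discrete links it is also the threshold rate at which a bit pipe can replace the link in every parallel channel. For a Gaussian source-to-relay wiretap link with independent noises and its own power constraint, we obtain a closed form that is positive however strong the eavesdropper is. In two examples, one binary and one Gaussian, a noisy link adds more secrecy than it can carry information.

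## I. Introduction

Secret communication over a noisy channel was introduced by Wyner [1] and extended by Csiszár and Körner [2]. When wiretap channels are used in parallel, their secrecy capacities add [3]. One number then tells the designer what each subchannel is worth.

A relay changes this. Lai and El Gamal [4] showed that a relay can help by decode-and-forward (DF). It can also help by noise forwarding (NF), in which it ignores what it hears and confuses the eavesdropper. Awan, Zaidi and Vandendorpe [5] studied the parallel relay-eavesdropper channel. They chose between DF and NF on each subchannel, showed that coding across subchannels can beat separate coding, and sought upper bounds that still separate over subchannels. They also modeled a very noisy source-to-relay link by a relay that hears nothing.

These choices raise a common question: how much can one subchannel contribute? Without secrecy, a noisy point-to-point link is equivalent to a bit pipe of the same capacity in any memoryless network [6]. For networks made up entirely of point-to-point degraded wiretap links, Dikaliotis *et al.* [7] state the same equivalence for a link that is not tapped. They also show that equivalence can fail for links that are tapped together. One might therefore expect an untapped source-to-relay link to be worth at most its capacity. We show that it is generally worth more, and we find the exact amount.

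***Contributions.*** We use weak secrecy and allow private randomness at the source and the relay.

- For every discrete memoryless (DM) subchannel $\mathsf W$, we give a single-letter quantity $\Phi(\mathsf W)$ such that adding $\mathsf W$ to any channel raises the secrecy capacity by at most $\Phi(\mathsf W)$ (Theorem 1).
- For any collection of DM point-to-point wiretap links, the sum of these quantities is the exact supremum of the increase (Theorem 2). We do not prove exactness for more general subchannels.
- For an untapped DM source-to-relay link, $\Phi$ is a maximal Wyner common information. It takes the place of capacity as the rate a bit pipe needs in order to substitute for the link (Theorem 3).
- For Gaussian source-to-relay wiretap links with independent noises and separate power constraints, we find the value in closed form (Theorem 4).
- The channels that approach these suprema are tailored to the link, but the effect also occurs in ordinary channels. We find the secrecy capacity of a binary adder example for crossover probabilities up to $1/3$ (Theorem 5). In a class of degraded Gaussian channels, a faint link with its own power budget adds secrecy of the order of the square root of its capacity (Theorem 6).

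The notion of potential capacity comes from quantum information theory [8], [9]. There, Winter and Yang [9] give upper bounds on the potential private capacity. Our upper bound uses an auxiliary receiver, as do the key-agreement bounds of Gohari and Anantharam [10] and the outer bounds of Gohari and Nair [11]. For a source-to-relay link, our expression is of the type found in [10], with an auxiliary receiver that makes the two terminals independent. The main new step is a channel that attains this expression. It is built from a separating hyperplane, an idea also used in the activation of entanglement [12].

Common information is due to Wyner [13], and the sufficiency half of Theorem 3 applies Cuff's channel synthesis theorem [14]. Gains of infinite slope are known without secrecy when a facilitator hears two encoders [15]. That mechanism uses noiseless links, whereas a noiseless source-to-relay link in our model never adds more than its rate.

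Section II treats DM subchannels and Section III treats Gaussian links. Section IV gives the two examples, Section V lists numerical values, and Section VI concludes.

***Notations.*** Logarithms are to base 2, $\mathcal C(x)=\frac12\log(1+x)$, and $h_2$ is the binary entropy function. Entropy is $H$ and differential entropy is $h$. We write $X^n=(X_1,\dots,X_n)$ and $X_{i}^n=(X_i,\dots,X_n)$. A Markov chain is written $A\to B\to C$. The letters S, R and D abbreviate source, relay and destination.

## II. Discrete Memoryless Channel

### A. Channel Model

**Definition 1.** A *subchannel* is a memoryless law $p(y,y_1,y_2|x_1,x_2)$. The inputs $X_1$ and $X_2$ belong to the source and the relay. The outputs $Y$, $Y_1$ and $Y_2$ go to the destination, the relay and the eavesdropper. A subchannel is DM if its alphabets are finite.

A *channel* is a finite product of independent subchannels. Each is DM or real additive Gaussian, and each Gaussian input has its own average power constraint. The product of $\mathsf W$ and $\mathsf T$ is written $\mathsf W\times\mathsf T$.

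A *link* is a subchannel of one of three kinds:

- an S-R link $p(y_1,y_2|x_1)$;
- an R-D link $p(y,y_2|x_2)$;
- an S-D link $p(y,y_2|x_1)$.

A link is *private* if $Y_2$ is constant.

**Definition 2.** A code maps a uniform message $M$ of rate $R$ stochastically to $X_1^n$. The relay input at time $i$ depends on private randomness and on the relay's outputs before time $i$ on all subchannels. The secrecy capacity $C_s$ is the supremum of the rates at which the destination's error probability and $\frac1nI(M;Y_2^n)$ can both tend to zero.

**Definition 3.** The *potential secrecy capacity* of $\mathsf W$ is
$$
\Delta(\mathsf W)=\sup_{\mathsf T}\,\big[C_s(\mathsf W\times\mathsf T)-C_s(\mathsf T)\big],
$$
where $\mathsf T$ ranges over all channels. We call $\mathsf T$ the *environment*.

An *$n$-letter strategy* consists of a finite random variable $V$, a stochastic map from $V$ to $X_1^n$, and a relay rule as in Definition 2. Its *value* is $I(V;Y^n)-I(V;Y_2^n)$. We need the following standard fact.

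**Lemma 1.** $C_s$ is the supremum of the value divided by $n$, over all $n$ and all strategies that meet the power constraints. If a random variable $G$ selects the strategy, and the constraints hold on average over $G$, then
$$
I(V;Y^n|G)-I(V;Y_2^n|G)\le nC_s. \tag{1}
$$

*Proof.* Independent repetitions of a strategy form a memoryless wiretap channel with input $V$, so its value is achievable [2]. Fano's inequality with $V=M$ gives the converse. Time sharing gives (1). ∎

### B. Upper Bound

Let $\Xi=(X_1,X_2,Y_1)$, which is what the source and the relay jointly see in one channel use. For variables $F$ and $G$ jointly distributed with $\Xi$, define
$$
\delta(F\|G)=\sup_{(A,B)\to\Xi\to(F,G)}\big[I(A;F|B)-I(A;G|B)\big], \tag{2}
$$
where $A$ and $B$ are finite. This is the one-way key rate of Ahlswede and Csiszár [16]. It depends only on the laws of $(\Xi,F)$ and $(\Xi,G)$.

For finite $\Xi$, allowing arbitrary $A$ and $B$ does not change (2). Indeed, the bracket equals
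$$
I(A,B;F)-I(B;F)-I(A,B;G)+I(B;G),
$$
and these four finite terms converge under refining quantizations of $A$ and $B$.

Given an input law $p(x_1,x_2)$, a *separator* is a variable $U$ on a standard Borel space whose joint law with $\Xi$ factors as
$$
p(x_1,x_2)\,p(u|x_1)\,p(y_1|u,x_2).
$$
For example, $U=X_1$ is a separator. Define
$$
\Phi(\mathsf W)=\sup_{p(x_1,x_2)}\ \inf_{U}\ \big[\delta(U\|Y_2)+\delta(Y\|U)\big], \tag{3}
$$
where the infimum is over separators.

**Theorem 1.** For every DM subchannel $\mathsf W$ and every channel $\mathsf T$,
$$
C_s(\mathsf W\times\mathsf T)\le C_s(\mathsf T)+\Phi(\mathsf W).
$$

*Proof.* See Appendix I. ∎

**Remark 1.** For DM subchannels $\mathsf W_1,\dots,\mathsf W_L$, repeated use of Theorem 1 gives the separable bound
$$
C_s(\mathsf W_1\times\dots\times\mathsf W_L\times\mathsf T)\le C_s(\mathsf T)+\sum_{l=1}^L\Phi(\mathsf W_l). \tag{4}
$$
No formula for $C_s(\mathsf T)$ is needed.

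### C. Exact Value for Point-to-Point Links

For links, the bound (4) cannot be improved.

**Theorem 2.** If $\mathsf W_1,\dots,\mathsf W_L$ are DM links, then
$$
\Delta(\mathsf W_1\times\dots\times\mathsf W_L)=\sum_{l=1}^L\Phi(\mathsf W_l),
$$
where
$$
\Phi=\begin{cases}
\displaystyle\sup_{p(x_1)}\ \min_{U:\,X_1\to U\to Y_1}\delta(U\|Y_2)&\text{for an S-R link},\\[3mm]
\displaystyle\max_{p(x_2)}I(X_2;Y)&\text{for an R-D link},\\[3mm]
\displaystyle\max_{p(v,x_1)}\big[I(V;Y)-I(V;Y_2)\big]&\text{for an S-D link}.
\end{cases} \tag{5}
$$
The supremum defining $\Delta$ is approached by DM environments in which the relay does not hear the source.

The S-R link is the substantial case. We build an environment that derives a one-time pad from a source input and a relay input. It also rewards the two terminals for a prescribed joint distribution of these inputs. Without the link, they can match that distribution only by time sharing, which the eavesdropper knows. With the link, they match it while keeping more entropy in the pad.

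We state the construction in a form that also covers Gaussian links. A *probe* for an S-R link consists of:

- an admissible input law;
- finite-valued functions $\hat X$ of $X_1$ and $\hat Y$ of $Y_1$;
- a test channel $\tau(a,b|\hat x,\hat y)$ with finite outputs.

The *margin* of the probe is
$$
H(A|B,Y_2)-\max_{U:\,\hat X\to U\to\hat Y}H(A|B,U), \tag{6}
$$
where $(A,B)$ depends on all other variables only through $(\hat X,\hat Y)$.

**Proposition 1.** Let $\mathsf W$ be a product of S-R links (DM or Gaussian), DM R-D links and DM S-D links. Choose a probe for each S-R link. Then $\Delta(\mathsf W)$ is at least the sum of the margins, the Shannon capacities of the R-D links, and the secrecy capacities of the S-D links. It suffices to use DM environments in which the relay does not hear the source.

*Proof.* Fix $\epsilon>0$.

*Step 1: a separating hyperplane.* Consider one S-R link and its probe. Let $\pi$ be the law of $(\hat X,\hat Y)$, and let $\mathcal F$ be the compact set of product laws on the same alphabet. Let $\varphi(Q)$ be the value of $H(A|B)$ when the input of $\tau$ has law $Q$. The function $\varphi$ is continuous.

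If $\hat X\to U\to\hat Y$, the posterior of $(\hat X,\hat Y)$ given $U$ is a random element of $\mathcal F$ with mean $\pi$. Conversely, every such random element defines such a $U$. The maximum in (6), which we call $\bar\varphi$, is therefore the largest $r$ for which $(\pi,r)$ lies in the compact convex hull of $\{(Q,\varphi(Q)):Q\in\mathcal F\}$.

Strictly separate $(\pi,\bar\varphi+\epsilon)$ from this hull. The hyperplane is not vertical, because $(\pi,\bar\varphi)$ lies in the hull. We obtain a function $\ell(\hat x,\hat y)$ with
$$
\varphi(Q)\le\mathbb E_Q\ell\quad\text{for all }Q\in\mathcal F,\qquad \mathbb E_\pi\ell\le\bar\varphi+\epsilon. \tag{7}
$$
Put $c=\max\ell$.

*Step 2: the environment.* Identify the alphabet of $A$ with $\mathbb Z_q$. To the S-R link with index $l$ we attach the following subchannel $\mathsf T_l$.

- The source inputs $\hat x$, a symbol $m\in\mathbb Z_q$, and a $k$-bit word $w$. The relay inputs $\hat y$.
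- The subchannel draws $(A,B)$ from $\tau(\cdot|\hat x,\hat y)$. Independently, it draws a binary flag $F$ with $\Pr(F=1)=(c-\ell(\hat x,\hat y))/k$.
- The destination receives $m$ and $F$, and also $w$ if $F=1$.
- The eavesdropper receives $(m+A,B)$. The relay receives nothing.

Take $k$ so large that the flag probability is always at most $1/2$ and $H(F)\le\epsilon$ for every input law.

One more subchannel, $\mathsf T_0$, serves the R-D links. The source inputs a binary word whose length exceeds their total capacity. The subchannel draws a fresh uniform mask. It gives the mask to the relay, the masked word to the destination, and nothing to the eavesdropper.

Let $\mathsf T=\mathsf T_0\times\prod_l\mathsf T_l$, and write $c_l$ for the constant $c$ of link $l$.

*Step 3: the environment alone.* Take any $n$-letter strategy on $\mathsf T$. Let $O$ collect the destination's outputs from the subchannels $\mathsf T_l$, $l\neq0$, and let $O_0$ collect those from $\mathsf T_0$. Let $E$ collect the eavesdropper's outputs. The value is
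$$
I(V;O,O_0)-I(V;E)\le H(O|E)+I(V;O_0|O). \tag{8}
$$

The relay sees only masks, so its inputs are independent of the source's inputs. Hence the law $Q_i$ of the pair $(\hat x,\hat y)$ entering $\mathsf T_l$ at time $i$ lies in $\mathcal F$. Given $E$, the symbol $m_i$ is determined by $A_i$. The contribution of $\mathsf T_l$ at time $i$ to $H(O|E)$ is thus at most
$$
H(A_i|B_i)+H(F_i)+k\Pr(F_i=1)\le\varphi(Q_i)+\epsilon+c_l-\mathbb E_{Q_i}\ell\le c_l+\epsilon,
$$
where the last step uses (7).

Next, $O$ is a function of the source's inputs and the flags. Also, $O_0$ is independent of $V$ and the source's inputs taken together. So $I(V;O_0|O)$ is at most the total entropy of the flags. By (8) and Lemma 1,
$$
C_s(\mathsf T)\le\sum_l(c_l+2\epsilon). \tag{9}
$$

*Step 4: the environment with the links.* On S-R link $l$, the source sends i.i.d. inputs with the law of the probe. One time slot later, the source feeds $\hat X$ to $\mathsf T_l$ and the relay feeds $\hat Y$. Let $V=(m,w)$ be uniform and independent of these inputs. Per symbol, the destination's information about $V$ is
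$$
\log q+k\Pr(F=1)=\log q+c_l-\mathbb E_\pi\ell,
$$
and the eavesdropper's is $\log q-H(A|B,Y_2)$. The one-slot delay is negligible. By Lemma 1 and (7),
$$
C_s(\mathsf W_l\times\mathsf T_l)\ge c_l+H(A|B,Y_2)-\bar\varphi-\epsilon. \tag{10}
$$

On the R-D links, the relay forwards mask bits with ordinary channel codes. The destination unmasks equally many message bits. The eavesdropper learns nothing, because the masks are independent of the message. The S-D links carry ordinary wiretap codes.

These schemes use disjoint subchannels and independent randomness, so their rates add. Subtract (9) and let $\epsilon\to0$. ∎

*Proof of Theorem 2.* We first evaluate (3) for each kind of link.

For an R-D link, $U$ is independent of $\Xi=X_2$, so the bracket equals $I(X_2;Y)$. For an S-D link, take $U$ to be a copy of $Y_2$ generated from $X_1$. This bounds $\Phi$ above by the third line of (5), and Theorem 1 with a trivial $\mathsf T$ gives the reverse bound. For an S-R link, $Y$ is constant and $\delta(Y\|U)=0$.

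By (4) and Proposition 1, it remains to find probes for an S-R link whose margins approach $\Phi$. Fix $p(x_1)$ and take $\hat X=X_1$ and $\hat Y=Y_1$. Let $\mathcal M$ be the set of probability measures on $\mathcal F$ with mean $\pi$. It is convex and weakly compact. For $\mu\in\mathcal M$ and a test $\tau$, put
$$
\Psi(\mu,\tau)=H(A|B,Y_2)-\int\varphi\,d\mu .
$$
If $\mu$ is the law of the posterior given $U$, then
$$
\Psi(\mu,\tau)=I(A;U|B)-I(A;Y_2|B).
$$

The function $\Psi$ is affine and continuous in $\mu$. Any convex combination of $\Psi(\cdot,\tau_1)$ and $\Psi(\cdot,\tau_2)$ is again of the form $\Psi(\cdot,\tau)$: choose between the two tests by an independent coin and include the coin in $B$.

Fan's minimax theorem [17] applies to a function that is convex and lower semicontinuous on a compact convex set and concavelike in its other argument. It gives
$$
\min_{\mu}\sup_\tau\Psi(\mu,\tau)=\sup_\tau\min_\mu\Psi(\mu,\tau).
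$$
The left side is $\min_U\delta(U\|Y_2)$, and the right side is the supremum of the margins. Taking the supremum over $p(x_1)$ completes the proof. ∎

Theorem 2 also says exactly when the relay may always ignore a link.

**Corollary 1.** A DM S-R link satisfies $C_s(\mathsf W\times\mathsf T)=C_s(\mathsf T)$ for every $\mathsf T$ if and only if the following holds. The law $p(y_1|x_1)$ factors through a variable $U$ such that $Y_2$ is less noisy than $U$. Here both are regarded as outputs of channels whose inputs are the pairs $(x_1,y_1)$ with $p(y_1|x_1)>0$.

*Proof.* "Less noisy" means that $I(A;U)\le I(A;Y_2)$ for every law of $(A,\Xi)$. This makes $\delta(U\|Y_2)=0$ for every input law.

Conversely, suppose that $\Phi=0$. Take a uniform input and a minimizing $U$. Any law of $(A,\Xi)$ can be realized conditionally on an event $\{B=1\}$ of small positive probability, with $A$ constant on its complement. Then $\delta(U\|Y_2)=0$ gives $I(A;U)\le I(A;Y_2)$ under that law. ∎

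### D. Private Links and Bit Pipes

For a private DM S-R link, let $C(\mathsf W)$ be its Shannon capacity, and define
$$
\Gamma(\mathsf W)=\sup_{p(x_1)}\ \min_{X_1\to U\to Y_1}I(X_1,Y_1;U).
$$
The inner minimum is Wyner's common information [13].

Let $\mathsf B_r$ be a private bit pipe of rate $r$. It lets the source hand the relay $\lfloor nr\rfloor$ bits $J$ before a block of length $n$. Lemma 1 extends to the pipe by including $J$ among the source's inputs. The value of any strategy is at most
$$
I(V;Y^n|J)-I(V;Y_2^n|J)+H(J),
$$
so (1) gives
$$
C_s(\mathsf B_r\times\mathsf T)\le C_s(\mathsf T)+r. \tag{11}
$$

**Theorem 3.** Let $\mathsf W$ be a private DM S-R link.

1. $\Delta(\mathsf W)=\Gamma(\mathsf W)$.
2. If $r>\Gamma(\mathsf W)$, then $C_s(\mathsf W\times\mathsf T)\le C_s(\mathsf B_r\times\mathsf T)$ for every $\mathsf T$. If $r<\Gamma(\mathsf W)$, this fails for some DM $\mathsf T$.
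3. If $C(\mathsf W)>0$ and all transition probabilities are positive, then $\Gamma(\mathsf W)>C(\mathsf W)$.

*Proof.* 1) When $Y_2$ is constant, $\delta(U\|Y_2)=I(X_1,Y_1;U)$. Apply Theorem 2.

2) The case $r<\Gamma$ follows from part 1 and (11).

For $r>\Gamma$ we use Cuff's theorem [14]. A DM channel with an i.i.d. input can be synthesized over a bit pipe, without common randomness, at any rate above the common information of its input and output. The joint law of input and output is then reproduced with vanishing total variation error.

Fix an $n$-letter strategy on $\mathsf W\times\mathsf T$. For each $i$, generate an optimal $U_i$ from $(X_{1i},Y_{1i})$, independently across $i$. Then $X_1^n\to U^n\to Y_1^n$, and
$$
I(X_1^n,Y_1^n;U^n)\le\sum_iI(X_{1i},Y_{1i};U_i)\le n\Gamma .
$$

Repeat the strategy $N$ times independently, with the source drawing all its inputs in advance. Synthesize the link outputs over $\mathsf B_r$, treating each block of $n$ letters as one symbol. Let the relay use these outputs at their original times.

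The law of $V^N$ and the outputs of $\mathsf T$ changes by $o(1)$ in total variation. Since $V$ is finite, the value changes by $o(N)$. If $\mathsf T$ has power constraints, first pad the strategy with a small fraction of silent slots. Then let the relay stop whenever its budget would be exceeded, an event of probability $o(1)$. Lemma 1 gives the claim.

3) Use a capacity-achieving input and a minimizing $U$. The chain $X_1\to U\to Y_1$ gives
$$
I(X_1,Y_1;U)=I(X_1;Y_1)+I(X_1;U|Y_1)+I(Y_1;U|X_1).
$$
If $\Gamma\le C$, the last two terms vanish. Then $p(u|x_1,y_1)$ depends only on $x_1$, and also only on $y_1$. The support is a product set, so $U$ is independent of $(X_1,Y_1)$. This makes $X_1$ and $Y_1$ independent, which contradicts $C>0$. ∎

**Remark 2.** By (11), a scheme that first turns the link into a bit pipe by channel coding gains at most $C(\mathsf W)$. The scheme in Proposition 1 gains more because the noise of the link is itself secret randomness, which decoding would discard.

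## III. Gaussian Channel

### A. Channel Model

A Gaussian S-R link is given by
$$
Y_1=\sqrt{\gamma_1}\,X_1+Z_1,\qquad Y_2=\sqrt{\gamma_2}\,X_1+Z_2. \tag{12}
$$
The noises $Z_1$ and $Z_2$ are independent and standard Gaussian, and the average input power is at most 1. The signal-to-noise ratios (SNRs) satisfy $\gamma_1>0$ and $\gamma_2\ge0$.

Let $\lambda=\lambda(\gamma_1,\gamma_2)$ be the unique root greater than 1 of
$$
(\lambda-1)\big((1+\gamma_2)\lambda-1\big)=4\gamma_1\lambda. \tag{13}
$$

### B. Potential Secrecy Capacity

**Theorem 4.** The link (12) has
$$
\Delta=\tfrac12\log\lambda(\gamma_1,\gamma_2).
$$
For a product of such links with separate power constraints, these values add. In particular, a private link of SNR $\gamma$ has
$$
\Delta=\log\big(\sqrt\gamma+\sqrt{1+\gamma}\,\big).
$$

*Proof.* ***Upper Bound.*** Put
$$
t=\frac{\lambda-1}{2\lambda},\qquad a=\frac{\sqrt{\gamma_1\gamma_2}}{\gamma_2+1-1/\lambda},\qquad d=t(1-t)-\frac{a^2}{\lambda^2}.
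$$
By (13),
$$
(\sqrt{\gamma_1}-a\sqrt{\gamma_2})^2+a^2\Big(1-\frac1\lambda\Big)=\frac{\gamma_1(\lambda-1)}{(1+\gamma_2)\lambda-1}=\frac{(\lambda-1)^2}{4\lambda}. \tag{14}
$$
This implies $4a^2\le\lambda-1<\lambda^2-1$, so $d>0$.

Write $Z_1$ as a sum of independent Gaussians $Z'$ and $Z''$ of variances $t$ and $1-t$. Then $U=\sqrt{\gamma_1}X_1+Z'$ is a separator for every input law. Run the argument of Appendix I with this separator at each time. It remains to bound terms of the form
$$
I(V;U|B)-I(V;Y_2|B),\qquad (V,B)\to(X_1,Y_1)\to(U,Y_2).
$$

Such a term does not depend on how $U$ and $Y_2$ are coupled given $(X_1,Y_1)$. We may therefore take $(Z',Z_1,Z_2)$ jointly Gaussian with $\mathbb E[Z'Z_2]=a/\lambda$. This is possible because $\operatorname{Var}(Z'|Z_1,Z_2)=d>0$.

If the input has power $P$, the term is at most
$$
\begin{aligned}
I(X_1,Y_1;U|Y_2)&\le h(U-aY_2)-h(Z'|Z_1,Z_2)\\
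&\le\frac12\log\frac{(\sqrt{\gamma_1}-a\sqrt{\gamma_2})^2P+t+a^2-2a^2/\lambda}{d}.
\end{aligned} \tag{15}
$$
The right side is concave and nondecreasing in $P$. Its time average is thus at most its value at $P=1$.

At $P=1$, equation (14) shows that the numerator minus $\lambda d$ equals
$$
\frac{(\lambda-1)^2}{4\lambda}+\lambda t^2-(\lambda-1)t=0 .
$$
Hence $\Delta\le\frac12\log\lambda$. For a product, remove the links one at a time.

***Lower Bound.*** We construct probes for Proposition 1. Let $X_1$ be standard Gaussian and put $X=\sqrt{\gamma_1}X_1$. Fix $\beta>0$. For a small $\eta>0$, set
$$
\hat X=\lfloor X/\eta\rfloor,\qquad \hat Y=\lfloor Y_1/(\beta\eta)\rfloor .
$$
Clip both to a finite range, so large that $H(\hat X,\hat Y|Y_2)$ changes by at most $\eta$ and each variable changes by at most 1 in $L^2$. Use the test
$$
A=\hat X,\qquad B=\hat Y-\hat X .
$$

Below, $o(1)$ refers to $\eta\to0$. We use the standard bound that, for an integer-valued $N$ and any estimate $g(G)$ of it,
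$$
H(N|G)\le\tfrac12\log\Big(2\pi e\big(\mathbb E(N-g(G))^2+\tfrac1{12}\big)\Big). \tag{16}
$$

*The first term of the margin.* Quantization on a unit grid has entropy at least the differential entropy. Therefore
$$
H(\hat X,\hat Y|Y_2)\ge h(X,Y_1/\beta\,|Y_2)-2\log\eta-o(1).
$$
By (16),
$$
H(B|Y_2)\le h(Y_1/\beta-X\,|Y_2)-\log\eta+o(1).
$$
Subtracting gives $H(A|B,Y_2)\ge h(X|Y_1-\beta X,Y_2)-\log\eta-o(1)$, that is,
$$
H(A|B,Y_2)\ge\frac12\log\frac{2\pi e\,\gamma_1}{\eta^2\big(1+\gamma_2+\gamma_1(1-\beta)^2\big)}-o(1). \tag{17}
$$

*The second term of the margin.* Let $\hat X\to U\to\hat Y$, and let $\mathbf K$ be the covariance matrix of $(X,Y_1)$. The mean conditional covariance of $(\eta\hat X,\beta\eta\hat Y)$ given $U$ is a diagonal matrix $\operatorname{diag}(d_1,d_2)$. It is at most $(1+o(1))\mathbf K$ in the semidefinite order, uniformly in $U$.

The quadratic form of $\mathbf K^{-1}$ is $x^2/\gamma_1+(y-x)^2$. Inverting the matrix inequality and evaluating at $(1,-\beta)$ gives
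$$
\frac1{d_1}+\frac{\beta^2}{d_2}\ge(1-o(1))\Big(\frac1{\gamma_1}+(1+\beta)^2\Big),
$$
with the convention $1/0=\infty$.

For any $\theta$ we have $\hat X+(1-\theta)B=\theta\hat X+(1-\theta)\hat Y$. So $\hat X$ can be estimated from $(B,U)$ with mean squared error
$$
\eta^{-2}\big(\theta^2d_1+(1-\theta)^2d_2/\beta^2\big).
$$
The minimum over $\theta$ is $\eta^{-2}(1/d_1+\beta^2/d_2)^{-1}$. By (16),
$$
H(A|B,U)\le\frac12\log\frac{2\pi e\,\gamma_1}{\eta^2\big(1+\gamma_1(1+\beta)^2\big)}+o(1). \tag{18}
$$

By (17) and (18), the margin is at least
$$
\frac12\log\frac{1+\gamma_1(1+\beta)^2}{1+\gamma_2+\gamma_1(1-\beta)^2}-o(1).
$$
At $\beta=(\lambda+1)/(\lambda-1)$, equation (13) makes the ratio equal to $\lambda$. Proposition 1 now gives the lower bound, for one link and for products. ∎

**Remark 3.** Since $\lambda>1$, the link is useful in some environment however large $\gamma_2$ is. Substituting $1+\gamma_1$ into (13) shows that $\Delta$ exceeds the Shannon capacity $\mathcal C(\gamma_1)$ exactly when $\gamma_2<3+1/(1+\gamma_1)$. This includes links on which the eavesdropper hears better than the relay.

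**Remark 4.** Spread a total SNR $\gamma$ evenly over $L$ private links. Their total capacity stays below $\frac\gamma2\log e$. Their potential secrecy capacity grows as $\sqrt{L\gamma}\,\log e$.

## IV. Example Applications

### A. A Binary Adder at the Eavesdropper

Let $\mathsf T$ have inputs $X_1,X_2\in\{0,1\}$ and no relay output. The destination receives $Y=X_1$, and the eavesdropper receives the integer sum $Y_2=X_1+X_2$. Let $\mathsf W_p$ be a private binary symmetric S-R link with crossover probability $p\le1/2$.

**Theorem 5.** For this channel, $C_s(\mathsf T)=1/2$ and $C_s(\mathsf W_p\times\mathsf T)\ge1-p$. For $p\le1/3$,
$$
C_s(\mathsf W_p\times\mathsf T)=1-p .
$$

*Proof.* The source sends a uniform bit over $\mathsf W_p$ and, one slot later, over $\mathsf T$. The relay transmits the complement of the bit it heard. With probability $1-p$ the eavesdropper sees the sum 1, and $X_1$ is then still uniform. This achieves $H(X_1|Y_2)=1-p$. Without the link, an independent uniform relay bit achieves $1/2$. The converses are in Appendix II. ∎

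At $p=1/4$ the secrecy capacity is $0.75$. By (11), a bit pipe of the same capacity gives at most $1/2+1-h_2(1/4)<0.689$. Here uncoded forwarding is optimal. Both decoding the link, as in DF, and ignoring it, as in NF, are strictly worse.

### B. A Gaussian Relay That Barely Hears the Source

Let $\mathsf T$ have no relay output, and let
$$
Y=X_1+X_2+Z,\qquad Y_2=X_1+X_2+Z_2 .
$$
The powers are $P_1,P_2>0$, and the noise variances are $\sigma^2$ and $\sigma_2^2$. Let $\mathsf W_\gamma$ be a private Gaussian S-R link of SNR $\gamma$, with its own power constraint.

**Theorem 6.** Suppose that $0<\sigma^2<\sigma_2^2<\sigma^2+P_1$. There is a constant $c>0$, depending on $\mathsf T$, such that for all sufficiently small $\gamma$,
$$
c\sqrt\gamma\ \le\ C_s(\mathsf W_\gamma\times\mathsf T)-C_s(\mathsf T)\ \le\ \sqrt\gamma\,\log e .
$$

*Proof.* The upper bound follows from Theorem 4. The lower bound is proved in Appendix III. ∎

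The capacity of the link is only of order $\gamma$. In this model, the error made by treating the relay as deaf is proportional to the amplitude of the link rather than to its power.

## V. Numerical Results

Table I evaluates Theorems 3 and 4.

Common information is concave in the input law, since it is an infimum over factorizations of the concave functions $I(X_1;U)+I(Y_1;U|X_1)$. A uniform input is therefore optimal for the two binary links. For the binary symmetric link, [13] gives
$$
\Gamma=1+h_2(p)-2h_2\Big(\frac{1-\sqrt{1-2p}}2\Big).
$$
For the binary erasure link with erasure probability at most $1/2$, [14] gives $\Gamma=1$.

**Table I.** S-R links, in bits per channel use. The middle column is the secrecy capacity of the link from the source to the relay.

| Link | Shannon capacity | Wiretap capacity | Potential $\Delta$ |
|---|---|---|---|
| Private binary symmetric, $p=1/4$ | 0.189 | 0.189 | 0.610 |
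| Private binary erasure, probability $1/2$ | 0.500 | 0.500 | 1.000 |
| Gaussian, $\gamma_1=0.01$, $\gamma_2=0$ | 0.007 | 0.007 | 0.144 |
| Gaussian, $\gamma_1=1$, $\gamma_2=0$ | 0.500 | 0.500 | 1.272 |
| Gaussian, $\gamma_1=1$, $\gamma_2=2$ | 0.500 | 0 | 0.671 |
| Gaussian, $\gamma_1=1$, $\gamma_2=10$ | 0.500 | 0 | 0.237 |

## VI. Conclusions

We found the largest contribution that DM point-to-point wiretap links, and Gaussian S-R links with independent noises, can make to a parallel relay-eavesdropper channel. For a private S-R link it is governed by common information rather than mutual information. The equivalence between a noisy link and a bit pipe of the same capacity therefore fails under a secrecy constraint, even with one relay and an untapped link.

Two questions remain open. We do not know whether (3) is exact for subchannels with two transmitters or two legitimate receivers. We also have no cardinality bound on $U$ for a tapped S-R link.

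## Appendix I: Proof of Theorem 1

Fix an $n$-letter strategy on $\mathsf W\times\mathsf T$ and $\epsilon>0$. Variables of $\mathsf T$ carry a tilde. Let $p_i$ be the law of $(X_{1i},X_{2i})$ under the strategy. For each $i$, choose a separator for $p_i$ with
$$
\delta(U_i\|Y_{2i})+\delta(Y_i\|U_i)\le\Phi(\mathsf W)+\epsilon. \tag{19}
$$

**a)** We first embed the separators in the strategy. The source draws $(V,X_1^n,\tilde X_1^n)$. Then the $U_i$ are drawn independently from $p_i(u|X_{1i})$. At time $i$, the output $Y_{1i}$ is drawn from $p_i(y_1|U_i,X_{2i})$. The pair $(Y_i,Y_{2i})$ is then drawn from its conditional law given $\Xi_i$ under $\mathsf W$.

The variable $U_i$ is not used before time $i$. On the support of $p_i$,
$$
p_i(u|x_1)\,p_i(y_1|u,x_2)=p(y_1|x_1,x_2)\,p_i(u|x_1,x_2,y_1).
$$
By induction on $i$, the original variables keep their joint law.

The same identity gives a conditional independence property. Given $V$, $\Xi^n$ and all variables of $\mathsf T$, the triples $(U_i,Y_i,Y_{2i})$ are independent across $i$, and the law of the $i$-th depends only on $\Xi_i$.

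**b)** We now exchange the outputs of $\mathsf W$ for $U^n$, one letter at a time. Put $B_i=(\tilde Y^n,Y^{i-1},U_{i+1}^n)$. By part a), $(V,B_i)\to\Xi_i\to(Y_i,U_i)$. Telescoping gives
$$
\begin{aligned}
I(V;Y^n,\tilde Y^n)-I(V;U^n,\tilde Y^n)&=\sum_{i=1}^n\big[I(V;Y_i|B_i)-I(V;U_i|B_i)\big]\\
&\le\sum_{i=1}^n\delta(Y_i\|U_i).
\end{aligned}
$$
Likewise, with $B_i'=(\tilde Y_2^n,U^{i-1},Y_{2,i+1}^n)$,
$$
\begin{aligned}
I(V;U^n,\tilde Y_2^n)-I(V;Y_2^n,\tilde Y_2^n)&=\sum_{i=1}^n\big[I(V;U_i|B_i')-I(V;Y_{2i}|B_i')\big]\\
&\le\sum_{i=1}^n\delta(U_i\|Y_{2i}).
\end{aligned}
$$
Adding these and using (19), the value of the strategy is at most
$$
I(V;\tilde Y^n|U^n)-I(V;\tilde Y_2^n|U^n)+n\big(\Phi(\mathsf W)+\epsilon\big). \tag{20}
$$

**c)** Conditioned on $U^n=u^n$, we have a strategy for $\mathsf T$ alone. The source draws $(V,\tilde X_1^n)$ from its conditional law given $u^n$. The relay follows its original rule, but draws each $Y_{1i}$ privately from $p_i(y_1|u_i,X_{2i})$.

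The transition law of $\mathsf T$ is unchanged, because $U^n$ was generated from the source's variables before transmission. Power constraints hold on average over $U^n$. By (1), the difference of mutual informations in (20) is at most $nC_s(\mathsf T)$. Divide by $n$, apply Lemma 1, and let $\epsilon\to0$. ∎

## Appendix II: Converse for Theorem 5

Here $X_1$, $X_2$ and $Y_2$ refer to $\mathsf T$. The value of any strategy is at most $H(X_1^n|Y_2^n)$.

For a pair of bits with $\Pr(X_1=1)=a$ and $\Pr(X_2=1)=b$, put $u=(1-a)b$ and $v=a(1-b)$. Then $uv\le1/16$. The Cauchy–Schwarz inequality gives $s:=\sqrt u+\sqrt v\le1$.

**a)** Without the link, the inputs are independent. Since $h_2(x)\le2\sqrt{x(1-x)}$, each letter has
$$
H(X_1|Y_2)=(u+v)\,h_2\Big(\frac u{u+v}\Big)\le2\sqrt{uv}\le\frac12 .
$$

**b)** With the link, data processing gives $I(X_1^n;X_2^n)\le n(1-h_2(p))$. The case $p=0$ is trivial. For $0<p\le1/3$, let $\nu=\log\frac{1-p}p\ge1$.

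We use a dependence-balance argument in the spirit of [18]. Any two of $X_1$, $X_2$ and $Y_2$ determine the third, so
$$
H(X_1^n|Y_2^n)-I(X_1^n;X_2^n)=H(Y_2^n|X_1^n)+H(Y_2^n|X_2^n)-H(Y_2^n).
$$
Let $G_i=Y_2^{i-1}$. Expand the right side by the chain rule, and drop conditioning on the other input letters. The same identity for a single letter then gives
$$
H(X_1^n|Y_2^n)-I(X_1^n;X_2^n)\le\sum_i\big[H(X_{1i}|Y_{2i},G_i)-I(X_{1i};X_{2i}|G_i)\big].
$$
Also, $H(X_1^n|Y_2^n)\le\sum_iH(X_{1i}|Y_{2i},G_i)$. Combining the two bounds with weights $1/\nu$ and $1-1/\nu$ gives
$$
\frac1nH(X_1^n|Y_2^n)\le\frac1\nu\Big(1-h_2(p)+\max_{p(x_1,x_2)}\big[\nu H(X_1|Y_2)-I(X_1;X_2)\big]\Big). \tag{21}
$$

We claim that the maximum is at most $\log\frac1{2p}$. If $uv=0$, one input is constant and the bracket is zero.

Otherwise, put $\alpha=1/(1+\nu)\le1/2$ and $\theta=u^\alpha/(u^\alpha+v^\alpha)$. Define $g(0,1)=-\log\theta$, $g(1,0)=-\log(1-\theta)$, and $g=0$ elsewhere. Entropy is at most cross-entropy, so $H(X_1|Y_2)\le\mathbb E g$. The variational formula for relative entropy, applied against the product of the marginals, gives
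$$
\begin{aligned}
\nu\,\mathbb Eg-I(X_1;X_2)&\le\log\big(1-u-v+u\theta^{-\nu}+v(1-\theta)^{-\nu}\big)\\
&=\log\big(1-u-v+(u^\alpha+v^\alpha)^{1/\alpha}\big).
\end{aligned}
$$

By the power mean inequality, $(u^\alpha+v^\alpha)^{1/\alpha}\le2^{\nu-1}s^2$ and $u+v\ge s^2/2$. Since $s\le1$, the argument of the logarithm is at most $(1+2^\nu)/2=1/(2p)$. This proves the claim.

The right side of (21) is therefore at most $(-h_2(p)-\log p)/\nu=1-p$. ∎

## Appendix III: Lower Bound in Theorem 6

Let $f(x)=\mathcal C(x/\sigma^2)-\mathcal C(x/\sigma_2^2)$, which has a positive derivative. On $\mathsf T$ alone the inputs are independent, so their sum has average variance at most $P_1+P_2$. The Gaussian wiretap converse [19] gives
$$
C_s(\mathsf T)\le f(P_1+P_2). \tag{22}
$$

With the link, the relay will quantize its observation by a likelihood encoder [20] and transmit the resulting codeword.

**a)** *Parameters.* Fix $\kappa>0$ with $\kappa^2<P_2/(P_2+\sigma_2^2)$. Let $X_1\to Y_1\to X_2$ be zero-mean and jointly Gaussian, where:

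- $X_1$ has variance $P_1$;
- $Y_1=\sqrt{\gamma/P_1}\,X_1+Z_1$;
- $X_2$ has variance $P_2-\epsilon$ and correlation coefficient $\kappa$ with $Y_1$.

Write $P=\operatorname{Var}(X_1+X_2)$. At $\gamma=\epsilon=0$,
$$
I(X_2;Y_1)=-\tfrac12\log(1-\kappa^2),\quad I(X_2;Y)=\mathcal C\Big(\frac{P_2}{P_1+\sigma^2}\Big),\quad I(X_2;X_1,Y_2)=\mathcal C\Big(\frac{P_2}{\sigma_2^2}\Big).
$$
The third quantity strictly exceeds the other two. For all small $\gamma$ and $\epsilon>0$, we can therefore choose $R_0$ with
$$
\max\{I(X_2;Y_1),I(X_2;Y)\}<R_0<I(X_2;X_1,Y_2). \tag{23}
$$

**b)** *An ideal system.* Let $G$ be a codebook of $2^{nR_0}$ words drawn i.i.d. from the law of $X_2$. Pick a uniform index $J$. Generate $(X_1^n,Y_1^n)$ memorylessly from codeword $J$, and pass $X_1^n$ and the codeword through $\mathsf T$.

Let $\imath_n$ be the information density of $n$ i.i.d. copies of $(X_2,Y)$. Jensen's inequality gives the soft-covering bound
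$$
I(G;Y^n)\le\mathbb E\log\big(1+2^{\imath_n-nR_0}\big).
$$
This tends to zero by (23) and a Chernoff bound. In the same way, $I(G;Y_1^n)\to0$. The random coding theorem and (23) give $H(J|X_1^n,Y_2^n,G)=o(n)$.

Consequently,
$$
\begin{aligned}
I(X_1^n;Y^n|G)&\ge n\,\mathcal C(P/\sigma^2)-H(J|X_1^n,G)-o(n),\\
I(X_1^n;Y_2^n|G)&\le n\,\mathcal C(P/\sigma_2^2)-H(J|X_1^n,G)+o(n).
\end{aligned}
$$
Their difference is at least $nf(P)-o(n)$.

**c)** *The actual system.* The source draws $X_1^n$ i.i.d. and sends $X_1^n/\sqrt{P_1}$ over the link. One block later it sends $X_1^n$ over $\mathsf T$. The relay draws $J$ from the ideal conditional law given $(Y_1^n,G)$. It sends codeword $J$, unless the energy of that word exceeds $nP_2$, in which case it stays silent.

Apart from this truncation, the two systems differ only in the law of $(G,Y_1^n)$. By Pinsker's inequality and the law of large numbers, they can be coupled to agree outside an event of probability $\epsilon_n\to0$. This event can be taken independent of the noises of $\mathsf T$.

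Conditioning on the indicator of the event changes each mutual information by at most one bit. Second moments are $O(n)$ in both systems, so the event itself contributes at most
$$
n\,\epsilon_n\,\mathcal C\big(O(1/\epsilon_n)\big)=o(n).
$$
The difference in part b) is therefore at least $nf(P)-o(n)$ in the actual system too.

Fix a codebook that attains this difference, take $V$ to be a fine quantization of $X_1^n$, and pipeline the blocks. Lemma 1 and $\epsilon\to0$ give
$$
C_s(\mathsf W_\gamma\times\mathsf T)\ge f\Big(P_1+P_2+2\kappa\sqrt{\frac{P_1P_2\,\gamma}{1+\gamma}}\Big).
$$
Together with (22) and $f'>0$, this proves the lower bound. ∎

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] Y. Liang, H. V. Poor, and S. Shamai, "Secure communication over fading channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

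[4] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] Z. H. Awan, A. Zaidi, and L. Vandendorpe, "Secure communication over parallel relay channel," *IEEE Trans. Inf. Forensics Security*, vol. 7, 2012; arXiv:1011.2115.

[6] R. Koetter, M. Effros, and M. Médard, "A theory of network equivalence, Part I: Point-to-point channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] T. K. Dikaliotis, H. Yao, T. Ho, M. Effros, and J. Kliewer, "Network equivalence in the presence of an eavesdropper," arXiv:1211.4081, 2012.

[8] G. Smith, J. A. Smolin, and A. Winter, "The quantum capacity with symmetric side channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[9] A. Winter and D. Yang, "Potential capacities of quantum channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1505.00907.

[10] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

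[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[12] Ll. Masanes, "All bipartite entangled states are useful for information processing," *Phys. Rev. Lett.*, vol. 96, 2006.

[13] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[16] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[17] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, 1953.

[18] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

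[19] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[20] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.
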